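\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}

\title{When Does an Inertial Gradient Algorithm with Vanishing Tikhonov Regularization Forget Its Initialization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
The inertial gradient algorithm TRIGA of Adly, Ho and Nguyen, with Tikhonov parameters $\varepsilon_k=k^{-p}$, $0<p<2$, converges from every starting point to the minimum-norm minimizer of a smooth convex function. We ask how fast it forgets the starting point, and we find a sharp threshold. If the Hessian is Lipschitz continuous and $p\le 2/3$, any two runs merge at the rate $\exp(-(c-o(1))k^{1-p/2})$, with an explicit optimal constant $c$. For every $p>2/3$, there is a convex function on $\R^3$ with Lipschitz Hessian on which almost every pair of runs merges only polynomially fast. For this function, the derivative of the iterates with respect to the starting point grows like a stretched exponential along a subsequence. The threshold does not depend on the damping constant. It is $p=1$ for a Lipschitz third derivative, and $p=2\nu/(\nu+2)$ on a scale of regularity classes indexed by $\nu>0$.

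\tableofcontents

\section{Introduction}

We work in a real Hilbert space $\cH$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The problem is
\[
\min\{f(x):x\in\cH\},
\]
for a convex function $f$ that has an $L$-Lipschitz gradient and attains its minimum. The minimizer of least norm is written $x^*$. To compute it, Adly, Ho and Nguyen \cite{AHN} studied the iteration
\begin{equation}\label{triga}\tag{TRIGA}
\begin{cases}
y_k=x_k+(1-\delta\sqrt{s\varepsilon_k})(x_k-x_{k-1}),\\
x_{k+1}=y_k-s\big(\nabla f(y_k)+\varepsilon_ky_k\big),
\end{cases}\qquad k\ge1 .
\end{equation}
For $\varepsilon_k=k^{-p}$, $0<p<2$, they proved that $f(x_k)-\min f=O(k^{-p})$ and that $x_k\to x^*$ strongly.

The Tikhonov term thus makes the limit independent of $(x_0,x_1)$. A computation stops at a finite $k$, however, and its output does depend on $(x_0,x_1)$. How fast does this dependence disappear? For two runs $(x_k)$ and $(x_k')$, the estimates of \cite{AHN} and the triangle inequality give $\|x_k-x_k'\|=O(k^{-(2-p)/4})$. Quadratic examples suggest the much faster rate $\exp(-ck^{1-p/2})$. We determine exactly when the fast rate is guaranteed. For objectives with Lipschitz Hessian, the answer is as follows.
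\begin{itemize}
\item If $p\le2/3$, then $(x_0,x_1)\mapsto x_k$ contracts on bounded sets at the fast rate, with the same constant $c$ as for $f=0$.
\item If $p>2/3$, there is an objective for which almost no pair of runs merges faster than polynomially, and the Lipschitz constants of these maps are unbounded.
\end{itemize}

\subsection{Related works}

\subsubsection{Continuous-time dynamics}

Algorithm \ref{triga} discretizes the system
\[
\ddot x+\delta\sqrt{\varepsilon(t)}\,\dot x+\nabla f(x)+\varepsilon(t)x=0
\]
of Attouch and L\'aszl\'o \cite{AL} and Attouch, Balhag, Chbani and Riahi \cite{ABCR}. The exponent $p=2/3$ appears in \cite[Section 3.1]{ABCR}, and again in \cite[Remark 3.2]{AHN}, as a compromise between two upper bounds. Here it marks a change in the behavior of the algorithm itself.

Linearizing the system gives an oscillator with a variable and possibly very small stiffness. Scalar equations $\ddot u+\xi^2a(t)u=0$ were studied by Colombini, De Giorgi and Spagnolo \cite{CDS}, and for $a\ge0$ by Colombini, Jannelli and Spagnolo \cite{CJS}. For $a$ of class $C^\nu$, the latter paper bounds the growth of solutions by $\exp(C|\xi|^{2/(\nu+2)})$. We borrow two ideas from these works: adding a constant to the stiffness in the energy, and obtaining counterexamples from parametric resonance. In our problem the stiffness cannot be prescribed. It is the Hessian of one convex function, evaluated along the orbit that this function generates.

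\subsubsection{Discrete algorithms}

Karapetyants and L\'aszl\'o \cite{KL} proved strong convergence to $x^*$ for a Nesterov-type method with two Tikhonov terms, and \cite{AHN} did so with one. Shehu \cite{Shehu} and Li, He and Xiao \cite{LHX} have since reached the critical exponent $p=2$ for related schemes. These results compare a single run with $x^*$ or with the regularization path.

Dependence on the initialization has been studied for Nesterov's method without regularization. Chen, Jin and Yu \cite{CJY} proved polynomial stability bounds for quadratics. Attia and Koren \cite{AK}, whose work is the closest to our negative result, showed that two runs can separate exponentially fast on a smooth convex function. Their function has a discontinuous second derivative and is built for the given pair of starting points. Our counterexample overcomes both the Tikhonov term and the stronger damping of \ref{triga}. It is a single function that works for almost every pair of starting points, and its regularity can be arbitrarily close to the level at which counterexamples cease to exist.

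\subsection{Motivation and main contributions}

The derivative of $x_k$ with respect to $(x_0,x_1)$ measures how a small perturbation propagates, and it is what one computes when differentiating through the iterations. We study it under a condition $(\cR_\nu)$, $\nu>0$, which expresses that the Hessian has regularity of order $\nu$ (Definition~\ref{def:R}). Set
\[
p_\nu:=\frac{2\nu}{\nu+2}.
\]
Theorem~\ref{thm:forget} gives the fast rate for $p\le p_\nu$, endpoint included, and Proposition~\ref{prop:sharp} shows that its constant is optimal. Theorem~\ref{thm:counter} gives the counterexamples for $p>p_\nu$. In that range, the general bound $\|x_k-x_k'\|=O(k^{-(1-p/2)})$, which needs no Hessian, cannot be improved by any power of $k$. Table~\ref{table} lists the thresholds.

\begin{table}[ht]
\centering
\caption{Exponents $p$ for which runs merge faster than every power of $k$ on the whole class}\label{table}
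\begin{tabular}{ll}
\toprule
Class of convex functions with Lipschitz gradient & Exact range\\
\midrule
no further assumption & no $p>0$\\
$\nu$-H\"older Hessian, $0<\nu<1$ & $p\le 2\nu/(\nu+2)$\\
Lipschitz Hessian & $p\le 2/3$\\
Lipschitz third derivative & $p\le1$\\
condition $(\cR_\nu)$, any $\nu>0$ & $p\le2\nu/(\nu+2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Outline of the paper}

Section~\ref{sec:general} proves a sensitivity estimate valid for all $p$ and $\nu$. Section~\ref{sec:cases} treats the two sides of the threshold. Section~\ref{sec:examples} applies the results to the test problems of \cite{AHN}, and Section~\ref{sec:conclusion} states what remains open. Three elementary lemmas are in the appendix.

\section{The algorithm and a general sensitivity analysis}\label{sec:general}

\subsection{Setting and regularity classes}

Our standing assumptions are
\begin{equation}\label{A}\tag{$\mathcal A$}
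\begin{cases}
f:\cH\to\R\text{ is convex, }\nabla f\text{ is $L$-Lipschitz, and }\arg\min f\neq\emptyset,\\
0<s<1/L,\qquad\delta>0,\qquad\varepsilon_k=k^{-p}\text{ with }0<p<2 .
\end{cases}
\end{equation}
A \emph{run} is a sequence generated by \ref{triga}. We write
\[
h_k=\sqrt{s\varepsilon_k},\qquad\beta_k=1-\delta h_k,\qquad
\psi_k=sf+\frac{h_k^2}{2}\|\cdot\|^2,\qquad
T_k=\sum_{j=1}^kh_j\sim\frac{2\sqrt s}{2-p}\,k^{1-p/2}.
\]
We often use that $1/k=o(h_k)$. For any sequence, put $\hat u_k=u_k+\beta_k(u_k-u_{k-1})$. Thus $y_k=\hat x_k$ and $x_{k+1}=y_k-\nabla\psi_k(y_k)$.

The function $\psi_k$ is $h_k^2$-strongly convex, and its gradient is $1$-Lipschitz for large $k$. Its minimizer $\bar x_k$ is the point of the viscosity curve. The inequality $\psi_k(\bar x_k)\le\psi_k(x^*)$ gives $\|\bar x_k\|\le\|x^*\|$.

Let $X_k:\cH^2\to\cH$ be the map $(x_0,x_1)\mapsto x_k$. Let $\Lambda_k(R)$ be its Lipschitz constant on the ball $\mathbb B_R\subset\cH^2$ with center $0$ and radius $R$. The rate of forgetting will involve
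\[
\rho(\delta)=\begin{cases}\delta/2,&0<\delta\le2,\\ (\delta-\sqrt{\delta^2-4})/2,&\delta\ge2.\end{cases}
\]
If $0<\lambda<\rho(\delta)$, then $\lambda<\delta/2$ and $\lambda(\delta-\lambda)<1$. The letter $C$ denotes positive constants that may change from line to line.

\begin{definition}\label{def:R}
Let $\nu>0$. A convex function $f$ of class $C^2$ satisfies $(\cR_\nu)$ if there is $M$ such that, for all $x,y$ and all unit vectors $\xi$,
\begin{align*}
\|\nabla^2f(x)-\nabla^2f(y)\|&\le M\|x-y\|^\nu&&\text{when }\nu\le1,\\
\big|\langle\nabla^2f(x)\xi,\xi\rangle^{1/\nu}-\langle\nabla^2f(y)\xi,\xi\rangle^{1/\nu}\big|&\le M\|x-y\|&&\text{when }\nu\ge1.
\end{align*}
\end{definition}

For $\nu=1$, both lines say that the Hessian is Lipschitz. Under \eqref{A} the Hessian is bounded, so $(\cR_{\nu'})$ implies $(\cR_\nu)$ whenever $\nu'>\nu$. The next lemma is Glaeser's argument \cite{Glaeser}.

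\begin{lemma}\label{lem:glaeser}
Let $1<\nu\le2$. A convex function of class $C^3$ whose third derivative is $(\nu-1)$-H\"older satisfies $(\cR_\nu)$.
\end{lemma}

\begin{proof}
For unit vectors $e,\xi$, put $g(t)=\langle\nabla^2f(x+te)\xi,\xi\rangle+\alpha$ with $\alpha>0$. Then $0\le g(t\pm r)\le g(t)\pm rg'(t)+Cr^\nu$ for all $r>0$. The choice $r=g(t)^{1/\nu}$ gives $|g'|\le(1+C)g^{1-1/\nu}$. Hence $g^{1/\nu}$ is Lipschitz, uniformly in $x,e,\xi,\alpha$. Let $\alpha\to0$.
\end{proof}

\subsection{Preparatory results}

The following energy is a variant of the usual Lyapunov function for Nesterov's method. It will serve for both the algorithm and its linearization.

\begin{lemma}\label{lem:energy}
Let $0<\lambda<\rho(\delta)$ and $\kappa=\lambda(\delta-\lambda)$. There are $h_*,C>0$, depending only on $\delta$ and $\lambda$, with the following property. Let $0<h\le h_*$, and let $\psi$ be $h^2$-strongly convex with $1$-Lipschitz gradient and minimizer $\bar x$. Define $U(x)=2(\psi(x)-\psi(\bar x))$ and
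\[
E(x,x^-)=U(x)+\|x-x^-+\lambda h(x^--\bar x)\|^2-\kappa h^2\|x^--\bar x\|^2 .
\]
\begin{enumerate}
\item[\rm(i)] With $S=U(x)+\|x-x^-\|^2$, we have $C^{-1}S\le E(x,x^-)\le CS$.
\item[\rm(ii)] If $y=x+(1-\delta h)(x-x^-)$ and $x^+=y-\nabla\psi(y)$, then
\[
E(x^+,x)\le(1-\lambda h+Ch^2)\,E(x,x^-).
\]
\item[\rm(iii)] If $\psi$ is quadratic, then {\rm(ii)} holds with the factor $1-2\lambda h+Ch^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $\bar x=0$. Put $E=E(x,x^-)$, $\tau=\lambda h$, $v=x-x^-$ and $\zeta=v+\tau x^-$. Strong convexity gives $h^2\|x\|^2\le U(x)$, and therefore
\begin{equation}\label{eq:shift}
h^2\|x^-\|^2=h^2\|x\|^2+O(h)S .
\end{equation}
This yields $E\le CS$ and $E\ge(1-\kappa)U(x)+\|\zeta\|^2-O(h)S$. Since $(1-\tau)v=\zeta-\tau x$, we also have $S\le C(U(x)+\|\zeta\|^2)$. As $\kappa<1$, (i) follows for small $h$.

By the descent lemma and convexity, for every $z$,
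\[
U(x^+)\le U(z)+2\langle y-x^+,y-z\rangle-\|y-x^+\|^2=U(z)+\|y-z\|^2-\|x^+-z\|^2 .
\]
Take $z=(1-\tau)x$. Then $x^+-z=x^+-x+\tau x$ and $y-z=\zeta-(\delta-\lambda)hv$. Hence
\begin{align*}
E(x^+,x)&\le U(z)+\|\zeta-(\delta-\lambda)hv\|^2-\kappa h^2\|x^-+v\|^2\\
&=U(z)+\|\zeta\|^2-\kappa h^2\|x^-\|^2-2(\delta-\lambda)h\langle\zeta+\tau x^-,v\rangle+O(h^2)S .
\end{align*}
The last inner product equals $\|\zeta\|^2-\tau^2\|x^-\|^2$. Using $(\delta-\lambda)h\ge\tau$ and $(\delta-\lambda)h\tau=\kappa h^2$, we obtain
\begin{equation}\label{eq:onestep}
E(x^+,x)\le U(z)+(1-2\tau)\big(E-U(x)\big)+O(h^2)S .
\end{equation}
If $\psi$ is quadratic, then $U(z)=(1-\tau)^2U(x)$, which proves (iii). In general, strong convexity and \eqref{eq:shift} give
\[
U(z)\le(1-\tau)U(x)-\tau(1-\tau)h^2\|x\|^2,\qquad
-\tau\big(E-U(x)\big)\le\tau h^2\|x\|^2+O(h^2)S .
\]
Inserting both into \eqref{eq:onestep} proves (ii).
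\end{proof}

We next bound the distance that a run travels. The summability statement is what allows us to reach the endpoint $p=p_\nu$. Inequality \eqref{eq:path} in the proof is also used, for $p=2$, in \cite[Lemma 2.2]{Shehu}.

\begin{proposition}\label{prop:track}
Assume \eqref{A} and let $R>0$. There is a sequence $(V_k)$ with $V_k=O(1/k)$ and $\sum_kkV_k^2<\infty$ such that every run started in $\mathbb B_R$ satisfies
\[
\|x_k-x_{k-1}\|+\|y_{k+1}-y_k\|+h_k\|x_k-\bar x_k\|\le V_k .
\]
In particular, any two runs satisfy $\|x_k-x_k'\|=O(k^{-(1-p/2)})$.
\end{proposition}

\begin{proof}
Put $n_k=\|\bar x_k\|^2$, $u_k=\|\bar x_{k+1}-\bar x_k\|$ and $\Delta_k=h_k^2-h_{k+1}^2$. The sequence $(\Delta_k)$ decreases, and $\Delta_k=O(h_k^2/k)$. Adding the inequalities $\psi_k(\bar x_{k+1})-\psi_k(\bar x_k)\ge h_k^2u_k^2/2$ and $\psi_{k+1}(\bar x_k)-\psi_{k+1}(\bar x_{k+1})\ge0$ gives
\begin{equation}\label{eq:path}
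h_k^2u_k^2\le\Delta_k(n_{k+1}-n_k).
\end{equation}
Thus $(n_k)$ is nondecreasing. Since $n_{k+1}-n_k\le2\|x^*\|u_k$, both $u_k$ and $n_{k+1}-n_k$ are $O(1/k)$.

Let $U_k=2(\psi_k-\min\psi_k)$. For every $x$,
\[
U_{k+1}(x)=2\big(\psi_k(x)-\psi_k(\bar x_{k+1})\big)+\Delta_k(n_{k+1}-\|x\|^2)\le U_k(x)+\Delta_k(n_{k+1}-\|x\|^2).
\]
For $1\le j<k$, the inequality $\psi_j(\bar x_j)\le\psi_j(x)$ implies $(h_j^2-h_k^2)(n_j-\|x\|^2)\le U_k(x)$. Since $h_j^2-h_k^2\ge(k-j)\Delta_k$, it follows that
\begin{equation}\label{eq:gapshift}
U_{k+1}(x)\le\Big(1+\frac1{k-j}\Big)U_k(x)+\Delta_k(n_{k+1}-n_j).
\end{equation}

Fix $\lambda\in(0,\rho(\delta))$. For large $k$, let $E_k$ be the energy of Lemma~\ref{lem:energy} for $(\psi_k,h_k)$, evaluated at $(x_k,x_{k-1})$. The same energy at $(x_{k+1},x_k)$ is at most $(1-\lambda h_k+Ch_k^2)E_k$. Its last two terms are a fixed quadratic form in the vectors $x_{k+1}-x_k$ and $h_k(x_k-\bar x_k)$, whose norms are at most $C\sqrt{E_k}$. Passing to $(\psi_{k+1},h_{k+1})$ moves the second vector by at most $Ck^{-1}\sqrt{E_k}+h_ku_k$. Together with \eqref{eq:gapshift}, this gives
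\[
E_{k+1}\le\Big(1-\lambda h_k+Ch_k^2+\frac Ck+\frac{C_1}{k-j}\Big)E_k+Ch_ku_k\sqrt{E_k}+Ch_k^2u_k^2+\Delta_k(n_{k+1}-n_j),
\]
with constants independent of $j$ and of the run. Choose $j=j_k=k-\lceil4C_1/(\lambda h_k)\rceil$, so that $j_k\sim k$. Young's inequality and \eqref{eq:path} give, for all $k$ beyond some $k_0$ independent of the run,
\begin{equation}\label{eq:rec}
E_{k+1}\le\Big(1-\frac{\lambda h_k}2\Big)E_k+\frac{Ch_k}{k}\,b_k,\qquad b_k=(n_{k+1}-n_k)+h_k(n_{k+1}-n_{j_k}).
\end{equation}
We have $b_k=O(1/k)$. Moreover $\sum b_k<\infty$, because $(n_k)$ is bounded and, for each $i$, the sum of $h_k$ over the indices with $j_k\le i\le k$ is bounded independently of $i$.

Define $\bar E_k$ by equality in \eqref{eq:rec}, starting from the supremum of $E_{k_0}$ over $\mathbb B_R$, which is finite. Then $E_k\le\bar E_k$, and $\bar E_k=O(k^{-2})$ by Lemma~\ref{lem:scalar}. For large $k$, the sequence $Z_k=k\bar E_k/h_k$ satisfies $Z_{k+1}\le(1-\lambda h_k/4)Z_k+Cb_k$. Summing gives $\sum k\bar E_k=\sum h_kZ_k<\infty$. By Lemma~\ref{lem:energy}(i), we may take $V_k=C(\bar E_k+\bar E_{k+1})^{1/2}$ for $k\ge k_0$, and a large constant for $k<k_0$.
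\end{proof}

\subsection{Sensitivity analysis for a general exponent}

\begin{theorem}\label{thm:general}
Assume \eqref{A} and $(\cR_\nu)$. For every $R>0$ and $\alpha>0$, and all sufficiently large $k$,
\[
\log\Lambda_k(R)\le-(\rho(\delta)-\alpha)\,T_k+\alpha\,k^{2/(\nu+2)} .
\]
\end{theorem}

\begin{proof}
The map $X_k$ is $C^1$, so it suffices to bound its derivative uniformly on $\mathbb B_R$. Along a run, $d_k=DX_k(x_0,x_1)(d_0,d_1)$ solves
\begin{equation}\label{eq:lin}
d_{k+1}=\big((1-h_k^2)I-H_k\big)\hat d_k,\qquad H_k=s\nabla^2f(y_k).
\end{equation}
Fix $0<\lambda<\rho(\delta)$ and $0<\vartheta\le1$. We work on a block $N\le k\le2N$ with $N$ large, and set
\[
\omega=\vartheta N^{-\nu/(\nu+2)},\qquad r=\omega^{2/\nu}.
\]
The constants $C$ below do not depend on $\vartheta$, $N$ or the run.

For a self-adjoint operator $A$ with $0\preceq A\preceq sLI$, let $E_{k,A}$ be the energy of Lemma~\ref{lem:energy} for $h=h_k$ and $\psi(d)=\frac12\langle Ad,d\rangle+\frac12h_k^2\|d\|^2$. Define a norm on $\cH^2$ by
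\[
|(d,d^-)|_{k,A}^2=E_{k,A}(d,d^-)+\omega^2\|d\|^2 .
\]
By Lemma~\ref{lem:energy}(i), up to constant factors,
\begin{equation}\label{eq:equiv}
|(d,d^-)|_{k,A}^2\asymp\langle Ad,d\rangle+(h_k^2+\omega^2)\|d\|^2+\|d-d^-\|^2 .
\end{equation}

\emph{Step 1: one iteration.} We claim that, if $\|H_k-A\|\le sM\omega^2$, then
\begin{equation}\label{eq:step}
|(d_{k+1},d_k)|_{k+1,A}\le\big(1-\lambda h_k+C(h_k^2+k^{-1}+\omega)\big)\,\mathsf n,\qquad\mathsf n:=|(d_k,d_{k-1})|_{k,A}.
\end{equation}
Suppose first that $H_k=A$. Lemma~\ref{lem:energy}(iii) multiplies $E_{k,A}$ by at most $1-2\lambda h_k+Ch_k^2$. In particular $\|d_{k+1}-d_k\|\le C\mathsf n$. Since $2h_k\omega^2\le\omega(h_k^2+\omega^2)$, \eqref{eq:equiv} then gives
\[
\omega^2\|d_{k+1}\|^2\le\omega^2\|d_k\|^2+C\omega\mathsf n^2\le(1-2\lambda h_k)\,\omega^2\|d_k\|^2+C\omega\mathsf n^2 .
\]
Replacing $h_k$ by $h_{k+1}$ in the norm costs a factor $1+C/k$. This proves \eqref{eq:step} when $H_k=A$. In general, $d_{k+1}$ contains the additional vector $(A-H_k)\hat d_k$. Its norm is at most $C\omega^2\|\hat d_k\|\le C\omega\mathsf n$, so \eqref{eq:step} follows from the triangle inequality.

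\emph{Step 2: following the Hessian.} Let $\mathcal L_N=\sum_{k=N}^{2N-1}V_k$. We choose operators $A_k$ with $\|H_k-A_k\|\le sM\omega^2$, so that all the changes from $A_k$ to $A_{k+1}$ in the block multiply the norm by at most $\exp(C\mathcal L_N/r)$ in total.

If $\nu\ge1$, take $A_k=H_k$. For a unit vector $\xi$, put $m_k=\langle H_k\xi,\xi\rangle+\omega^2\ge r^\nu$. Condition $(\cR_\nu)$ and Minkowski's inequality give
\[
m_{k+1}^{1/\nu}\le m_k^{1/\nu}+CV_k\le m_k^{1/\nu}(1+CV_k/r).
\]
By \eqref{eq:equiv}, the change multiplies the squared norm by at most $1+C(e^{CV_k/r}-1)\le e^{C'V_k/r}$.

If $\nu<1$, start with $A_N=H_N$. Suppose that the last update was $A_j=H_j$, and let $l=V_j+\dots+V_k$. If $l<r$, keep $A_{k+1}=A_k$. Then $\|H_{k+1}-A_{k+1}\|\le sMr^\nu=sM\omega^2$. If $l\ge r$, update to $A_{k+1}=H_{k+1}$. Then
\[
\|A_{k+1}-A_k\|\le sMl^\nu\le sM\omega^2\,l/r,
\]
so the squared norm is multiplied by at most $1+Cl/r$. The lengths $l$ of the updates add up to at most $\mathcal L_N$.

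\emph{Step 3: conclusion.} By the Cauchy--Schwarz inequality, $\mathcal L_N^2\le\sum_{k\ge N}kV_k^2\to0$. Hence, for $N\ge N_0(\vartheta,\lambda,R)$,
\[
N\omega+\mathcal L_N/r=\big(\vartheta+\vartheta^{-2/\nu}\mathcal L_N\big)N^{2/(\nu+2)}\le2\vartheta N^{2/(\nu+2)} .
\]
By \eqref{eq:equiv}, our norms lie between $(CN)^{-1}$ and $C$ times the norm of $\cH^2$. Steps 1 and 2 therefore give, for $N\le k\le2N$,
\[
\|(d_k,d_{k-1})\|\le CN\exp\Big(-\sum_{j=N}^{k-1}(\lambda h_j-Ch_j^2)+C\vartheta N^{2/(\nu+2)}\Big)\|(d_N,d_{N-1})\| .
\]
Multiply these estimates over $N=N_0,2N_0,4N_0,\dots$. The steps before $N_0$ contribute a bounded factor. Since $\sum_{j\le k}h_j^2$ and $\log^2k$ are $o(T_k)$, we obtain
\[
\log\Lambda_k(R)\le-(\lambda-o(1))T_k+C\vartheta k^{2/(\nu+2)} .
\]
It remains to choose $\lambda>\rho(\delta)-\alpha$, and then $\vartheta$ with $C\vartheta\le\alpha$.
\end{proof}

\section{The two sides of the threshold}\label{sec:cases}

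\subsection{\texorpdfstring{$\varepsilon_k=1/k^p$ with $0<p\le p_\nu$}{Exponents up to the threshold}}

\begin{theorem}\label{thm:forget}
Assume \eqref{A}, $(\cR_\nu)$ and $p\le p_\nu$. Let $R>0$ and $0<c<\dfrac{2\rho(\delta)\sqrt s}{2-p}$. There is $C$ such that any two runs started in $\mathbb B_R$ satisfy, for all $k\ge1$,
\[
\|x_k-x_k'\|\le C\exp\big(-c\,k^{1-p/2}\big)\,\|(x_0,x_1)-(x_0',x_1')\| .
\]
\end{theorem}

\begin{proof}
The condition $p\le p_\nu$ is equivalent to $2/(\nu+2)\le1-p/2$. Thus $k^{2/(\nu+2)}=O(T_k)$, and Theorem~\ref{thm:general} with $\alpha$ small gives the claim for large $k$. Enlarging $C$ covers the remaining indices.
\end{proof}

\begin{remark}
(i) The constant $\rho(\delta)$ is largest at $\delta=2$.

(ii) Without inertia, the step $x\mapsto x-\nabla\psi_k(x)$ is a $(1-h_k^2)$-contraction for large $k$. For $p<1$, that method forgets at a rate $\exp(-ck^{1-p})$ under \eqref{A} alone. Inertia raises the exponent from $1-p$ to $1-p/2$ when $p\le p_\nu$. We now show that it can destroy fast forgetting altogether when $p>p_\nu$.
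\end{remark}

\subsection{\texorpdfstring{$\varepsilon_k=1/k^p$ with $p_\nu<p<2$}{Exponents above the threshold}}

Put $q_\nu=\dfrac{\nu(2+p)}{4(\nu+1)}$. The inequality $p>p_\nu$ is equivalent to $q_\nu<p/2$. In this subsection we assume that $s\varepsilon_k\ne1$ for all $k$. This holds whenever $s<1$, and it only prevents the Tikhonov term from cancelling $y_k$ exactly.

\begin{theorem}\label{thm:counter}
Let $L,s,\delta,p$ be as in \eqref{A}, with $s\varepsilon_k\neq1$ for all $k$. Let $\nu>0$ satisfy $p>p_\nu$, and let $q_\nu<q<p/2$. There is a function $f:\R^3\to\R$ satisfying \eqref{A} and $(\cR_\nu)$ with the following properties.
\begin{enumerate}
\item[\rm(i)] Its derivative of order $\lceil\nu\rceil+1$ is H\"older continuous with exponent $\nu+1-\lceil\nu\rceil$.
\item[\rm(ii)] Given any run $(x_k')$, for Lebesgue-almost every $(x_0,x_1)\in\R^6$,
\[
\limsup_{k\to\infty}\,k^{2q/\nu}\|x_k-x_k'\|>0 .
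\]
If $\beta_k\ne0$ for $k\ge3$, the same holds for almost every $x_0=x_1\in\R^3$.
\item[\rm(iii)] $\displaystyle\limsup_{k\to\infty}\,k^{-(1-q)}\log\|DX_k(0,0)\|>0$.
\end{enumerate}
\end{theorem}

The extra condition in (ii) holds for the choice $\delta=2^{p/2}/\sqrt s$ made in \cite{AHN}.

The function will have a valley along an axis, which every run descends at a known asymptotic speed. The transverse stiffness of the valley oscillates along the axis. At that speed, its oscillation resonates with the transverse motion.

\paragraph{Exponents.} Choose an odd integer $n\ge3$ so large that $\eta=p/n$ satisfies
\begin{equation}\label{eq:eta}
\eta<\min\Big\{\frac p2-q,\ \ 1-\frac p2,\ \ \frac{4q(\nu+1)}\nu-2-p\Big\}.
\end{equation}
The last entry is positive because $q>q_\nu$. Set $\sigma=2q/(\nu\eta)$ and $m=(1-q)/\eta$. Multiplying by $\eta$ and using \eqref{eq:eta}, one checks that
\begin{equation}\label{eq:exponents}
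\sigma(\nu+2)-2(m+1)>n-1>\sigma\nu .
\end{equation}
In particular, $\sigma>m+1$ and $n-1>\nu$.

\paragraph{The stiffness profile.} We use the classical example of parametric resonance with a piecewise constant frequency (see \cite[\S25]{Arnold}). Let $\ell=3\pi/4$, and consider $\xi''+P\xi=0$ on $[0,\ell]$. If $P=4$ for a time $\pi/4$ and then $P=1$ for a time $\pi/2$, the transfer matrix of $(\xi,\xi')$ is
\[
M_1=\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}0&1/2\\-2&0\end{pmatrix}=-\begin{pmatrix}2&0\\0&1/2\end{pmatrix}.
\]
In the opposite order it is $M_2=-\operatorname{diag}(1/2,2)$. By approximation in $L^1$, choose smooth functions $P_1,P_2:[0,\ell]\to[1,4]$, equal to $1$ near both endpoints, whose transfer matrices are entrywise within $1/20$ of $M_1,M_2$.

Let $N_j=10^j$ and $I_j=[\ell N_j,\ell N_{j+1})$ for $j\ge1$. Given a sequence $\iota=(\iota_j)_{j\ge1}$ with values in $\{1,2\}$, let $P$ be the $\ell$-periodic extension of $P_{\iota_j}$ on each $I_j$, and let $P=1$ to the left of $I_1$. Then $P$ is smooth, and each of its derivatives is bounded uniformly in $\iota$. We will take the $\iota_j$ independent and uniformly distributed.

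\paragraph{The objective.} Fix smooth functions $\phi,\chi$ on $[0,\infty)$ and $F$ on $\R$ such that:
\begin{itemize}
\item $\phi$ is nondecreasing, $\phi(t)=t$ on $[0,1]$, and $\phi$ is constant on $[2,\infty)$;
\item $0\le\chi\le1$, $\chi=1$ on $[0,1]$, and $\chi=0$ on $[2,\infty)$;
\item $F(0)=0$, $F'(z)=z^n(1-z)$ for $|z|\le1/4$, $F''(z)>0$ for $z\ne0$, and $F''(z)=1$ for $|z|\ge1$.
\end{itemize}
Note that $F''(z)\ge z^{n-1}$ for $|z|\le1/4$. For $w\in\R^2$, let
\[
Q(w)=\int_0^{\|w\|}t\,\phi(t)^\nu\,dt,\qquad\Psi(w)=\tfrac12\|w\|^2\chi(\|w\|),\qquad K=2+8\|D^2\Psi\|_\infty .
\]
Let $L_0=\|F''\|_\infty+K\|D^2Q\|_\infty+1$. Choose $\gamma>0$ and define $b$ by
\begin{equation}\label{eq:gamma}
\gamma L_0<\min\Big\{sL,\ \min_{k\ge1}|1-h_k^2|\Big\},\qquad b=\frac{\sqrt\gamma\,(s/\gamma)^{1/p}}{1-q}.
\end{equation}
The last constant, $z_*\in(0,1/8]$, is fixed in Lemma~\ref{lem:convex}. For $z>0$, put
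\[
a(z)=\big(z_*\phi(z/z_*)\big)^\sigma,\qquad\theta(z)=b\big(z_*\phi(z/z_*)\big)^{-m},\qquad
G(z,w)=P(\theta(z))\,a(z)^{\nu+2}\,\Psi\Big(\frac w{a(z)}\Big).
\]
Thus $a(z)=z^\sigma$ and $\theta(z)=bz^{-m}$ for $z\le z_*$, and both are constant for $z\ge2z_*$. For $z\le0$, put $a=0$ and $G=0$. Write the points of $\R^3$ as $x=(1-z,w)$, and define
\[
f(x)=\frac\gamma s\,\Phi(z,w),\qquad\Phi(z,w)=F(z)+KQ(w)+G(z,w).
\]
All three terms are nonnegative, and the only minimizer is $x^*=(1,0,0)$.

\begin{lemma}\label{lem:convex}
If $z_*$ is small enough, then for every $\iota$ the function $f$ satisfies \eqref{A}, $(\cR_\nu)$ and Theorem~\ref{thm:counter}{\rm(i)}. Moreover $\|D^2\Phi\|\le L_0$.
\end{lemma}

\begin{proof}
The function $G$ vanishes outside $\Omega=\{z>0,\ \|w\|\le2a(z)\}$. Put $\Gamma(z)=z^{-m-1}$ for $0<z\le2z_*$, and $\Gamma(z)=0$ for $z>2z_*$. Differentiating $G$ in $w$ costs a factor $1/a$. Differentiating in $z$ costs a factor of order $1/z$ or $z^{-m-1}$ when $z\le2z_*$, and gives zero beyond. Hence
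\begin{equation}\label{eq:G}
\|\partial_z^iD_w^jG\|\le C_{ij}\,a^{\nu+2-j}\,\Gamma^i\qquad(z>0),
\end{equation}
with constants independent of $z_*$ and $\iota$. By \eqref{eq:exponents}, the suprema over $z>0$ of $a$, $a\Gamma$ and $a^{\nu+2}\Gamma^2/F''$ tend to $0$ with $z_*$. We may therefore assume that all three are at most $1/2$, and that $\|D^2G\|\le1$. In particular $\|D^jG\|\le C_ja^{\nu+2-j}$ for all $j$.

The function $Q$ equals $\|w\|^{\nu+2}/(\nu+2)$ for $\|w\|\le1$ and is quadratic for $\|w\|\ge2$. Since $\nabla Q(w)=\phi(\|w\|)^\nu w$, we have, for $w\neq0$,
\[
D^2Q(w)\succeq\phi(\|w\|)^\nu I,\qquad\|D^jQ(w)\|\le C_j\,\phi(\|w\|)^{\nu+2-j}\quad(j\ge2).
\]
Both $a(z)$ and $\phi(\|w\|)$ are Lipschitz. Lemma~\ref{lem:holder}, applied to $G$ and $Q$, gives Theorem~\ref{thm:counter}(i). In particular $\Phi$ is $C^2$, with $\|D^2\Phi\|\le L_0$. By \eqref{eq:gamma}, $\nabla f$ is $L$-Lipschitz.

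\emph{Convexity.} On $\Omega$ we have $\frac K2D^2Q+D_w^2G\succeq a^\nu I$. Indeed, if $\|w\|\le a$, then $D_w^2G=Pa^\nu I$. If $a\le\|w\|\le2a$, then $D^2Q\succeq a^\nu I$ and $\|D_w^2G\|\le4\|D^2\Psi\|_\infty a^\nu$.

For $\xi=(\xi_z,\xi_w)$, \eqref{eq:G} and Young's inequality bound the remaining terms of $D^2G[\xi,\xi]$ in absolute value by
\[
\tfrac12a^\nu\|\xi_w\|^2+Ca^{\nu+2}\Gamma^2\xi_z^2 .
\]
Take $z_*$ so small that $Ca^{\nu+2}\Gamma^2\le F''/2$. Then, everywhere,
\begin{equation}\label{eq:S}
S:=D^2\Phi[\xi,\xi]\ge\tfrac12\Big(F''(z)\xi_z^2+\phi(\|w\|)^\nu\|\xi_w\|^2+\mathbf 1_\Omega\,a^\nu\|\xi_w\|^2\Big)\ge0 .
\end{equation}

\emph{Condition $(\cR_\nu)$.} For $\nu\le1$ this is Theorem~\ref{thm:counter}(i). Let $\nu>1$, let $e,\xi$ be unit vectors, and let $w\ne0$, so that $\Phi$ is smooth near $(z,w)$. Since $n-1>\nu$, we have $|F'''|\le C(F'')^{1-1/\nu}$. Put $t=\|\xi_w\|^2+a^2\Gamma^2\xi_z^2\le1$ on $\Omega$. By \eqref{eq:G},
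\[
|D^3\Phi[e,\xi,\xi]|\le C\Big((F'')^{1-1/\nu}\xi_z^2+\phi(\|w\|)^{\nu-1}\|\xi_w\|^2+\mathbf 1_\Omega\,a^{\nu-1}t\Big).
\]
Each term has the form $u^{1-1/\nu}v$ with $0\le v\le1$, and $uv\le CS$ by \eqref{eq:S}. Hence $|D^3\Phi[e,\xi,\xi]|\le CS^{1-1/\nu}$. For every $\alpha>0$, the function $(S+\alpha)^{1/\nu}$ thus has gradient bounded by $C$ off the axis $w=0$. Letting $\alpha\to0$ and using continuity, we see that $S^{1/\nu}$ is Lipschitz on $\R^3$.
\end{proof}

For a run, write $x_k=(1-z_k,w_k)$, so that $y_k=(1-\hat z_k,\hat w_k)$. Since $\Phi(z,\cdot)$ is radial and convex, $\nabla_w\Phi(z,w)=\mu(z,w)w$ with a scalar $0\le\mu\le L_0$. At $w=0$, define $\mu$ by $D_w^2\Phi(z,0)=\mu I$. The algorithm becomes
\begin{align}
z_{k+1}&=\hat z_k-\gamma F'(\hat z_k)+h_k^2(1-\hat z_k)-\gamma\,\partial_zG(\hat z_k,\hat w_k),\label{eq:z}\\
w_{k+1}&=(1-B_k)\hat w_k,\qquad B_k=h_k^2+\gamma\mu(\hat z_k,\hat w_k).\label{eq:w}
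\end{align}
By \eqref{eq:gamma}, $B_k\ne1$ for all $k$. We also record that
\begin{equation}\label{eq:mu}
\mu(z,w)=K\|w\|^\nu+a(z)^\nu P(\theta(z))\qquad\text{if }z>0\text{ and }\|w\|\le a(z).
\end{equation}
Define
\[
\bar z_k=(h_k^2/\gamma)^{1/n},\qquad v_k=\eta\bar z_k/k,\qquad\omega_k=(\gamma\bar z_k^{\sigma\nu})^{1/2}.
\]
These are constant multiples of $k^{-\eta}$, $k^{-1-\eta}$ and $k^{-q}$, respectively. For large $k$, the viscosity point is $\bar x_k=(1-\bar z_k,0)$. When $\hat z_k>0$, let $\theta_k=\theta(\hat z_k)$.

\begin{lemma}\label{lem:clock}
For every $\iota$ and every run, $\hat z_k\sim\bar z_k$, $\theta_k\asymp k^{1-q}$, and $\theta_{k+1}-\theta_k\sim\omega_k$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:track} and $\eta<1-p/2$, we have $\hat z_k-\bar z_k=O(k^{p/2-1})=o(\bar z_k)$ and $\hat z_{k+1}-\hat z_k=O(1/k)$. This gives the first two claims. By \eqref{eq:G} and \eqref{eq:exponents}, $|\partial_zG|\le Cz^{n+m}$ for small $z>0$. Since $\eta<p/2-q$, the last term of \eqref{eq:z} is $O(k^{q-p-1})=o(h_kv_k)$.

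We compare $z_k$ with
\[
u_k=\bar z_k(1+r_k),\qquad r_k=\frac{\delta v_k}{nh_k}.
\]
Here $r_k\to0$, and $1/k=o(r_k)$ because $\eta<p/2$. As $u_k$ is a sum of two powers of $k$, we have $u_k-u_{k+1}\sim v_k$ and $u_{k+1}-2u_k+u_{k-1}=O(v_k/k)$. Therefore
\[
\hat u_k-u_{k+1}\sim\delta h_kv_k .
\]
On the other hand, $\hat u_k/\bar z_k=1+r_k+O(1/k)$, so
\[
\gamma F'(\hat u_k)-h_k^2(1-\hat u_k)=h_k^2(1-\hat u_k)\big((\hat u_k/\bar z_k)^n-1\big)\sim nh_k^2r_k=\delta h_kv_k .
\]
Combining these two relations with \eqref{eq:z}, we find that $e_k=z_k-u_k$ satisfies
\[
e_{k+1}=(1-A_k)\hat e_k+o(h_kv_k),\qquad A_k=h_k^2+\gamma\int_0^1F''(\hat u_k+t\hat e_k)\,dt .
\]
Uniformly in $t$, the argument of $F''$ is equivalent to $\bar z_k$ and changes by $O(1/k)$ in one step. Hence $A_{k+1}/A_k=1+O(1/(k\bar z_k))=1+o(h_k)$.

Let $\mathsf n_k^2$ be the energy of Lemma~\ref{lem:energy} for $h_k$ and $\psi(e)=A_ke^2/2$, evaluated at $(e_k,e_{k-1})$. The square root of this energy is a norm. By part (i) of that lemma, passing from $(A_k,h_k)$ to $(A_{k+1},h_{k+1})$ changes it by a factor $1+o(h_k)$. Part (iii) gives
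\[
\mathsf n_{k+1}\le(1-\lambda h_k/2)\,\mathsf n_k+o(h_kv_k)
\]
for large $k$. By Lemma~\ref{lem:scalar}, $\mathsf n_k=o(v_k)$. Thus $e_k-e_{k-1}=o(v_k)$ and $z_k-z_{k+1}\sim v_k$. It follows that
\[
\hat z_k-\hat z_{k+1}=(1+\beta_{k+1})(z_k-z_{k+1})-\beta_k(z_{k-1}-z_k)\sim v_k .
\]
Finally, $\theta_{k+1}-\theta_k\sim bm\bar z_k^{-m-1}v_k=\omega_k$ by the definition of $b$.
\end{proof}

The next lemma shows that a run which stays close to the axis amplifies transverse perturbations. The random choice of $\iota$ prevents a given perturbation from staying in a contracting direction.

\begin{lemma}\label{lem:resonance}
Fix $(x_0,x_1)\in\R^6$ and $\xi_0,\xi_1\in\R^2$. For each $\iota$, define $\xi_{k+1}=(1-B_k)\hat\xi_k$, using the coefficients \eqref{eq:w} of the run. For almost every $\iota$, the following holds: if $w_k=o(k^{-2q/\nu})$ and $(\xi_k)$ is not eventually zero, then
\[
\limsup_{k\to\infty}k^{-(1-q)}\log\|\xi_k\|>0 .
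\]
\end{lemma}

\begin{proof}
For $Y=(Y^1,Y^2)\in\R^2\times\R^2$, let $|Y|=\max(\|Y^1\|,\|Y^2\|)$. The two cones $\mathcal C_i=\{Y:\|Y^i\|=|Y|\}$ cover the space. A $2\times2$ matrix that is entrywise within $1/10$ of $M_i$ has two properties:
\begin{enumerate}
\item[(a)] It maps $\mathcal C_i$ into itself, and multiplies $|Y|$ by at least $3/2$ there. Indeed, the $i$th component of the image has norm at least $1.8|Y|$, and the other at most $0.7|Y|$.
\item[(b)] It multiplies $|Y|$ by at least $\frac12-\frac15>\frac14$ for every $Y$.
\end{enumerate}
Put $Y_k=\big(\xi_k,(\xi_k-\xi_{k-1})/\omega_k\big)$. Let $k_j$ be the first index with $\hat z_k>0$ and $\theta_k\in I_j$. By Lemma~\ref{lem:clock}, $\theta_k$ eventually increases to infinity with steps tending to zero. So, for all large $j$, the index $k_j$ is finite and is the one at which this increasing sequence reaches $I_j$.

\emph{Step 1: almost surely, $Y_{k_j}\in\mathcal C_{\iota_j}$ for infinitely many $j$.} The quantities $\nabla\Phi$ and $\mu$ depend on $\iota_j$ only at points with $z>0$ and $\theta(z)\in I_j$. Changing $\iota_j$ alone therefore changes neither $k_j$ nor $Y_{k_j}$. Let $\mathcal E_J$ be the Borel set of all $\iota$ such that $k_j<\infty$ and $Y_{k_j}\notin\mathcal C_{\iota_j}$ for every $j\ge J$. If $\iota\in\mathcal E_J$ and we change one coordinate $j\ge J$, the new sequence is not in $\mathcal E_J$, because the cones cover the space. By Lemma~\ref{lem:flip}, each $\mathcal E_J$ is null. This proves Step 1.

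\emph{Step 2: growth.} Fix $\iota$ as in Step 1, and assume the two hypotheses of the lemma. Then $\hat w_k=o(a(\hat z_k))$. Since $h_k=o(\omega_k)$, \eqref{eq:mu} gives $B_k=\omega_k^2(P(\theta_k)+o(1))$. The recursion for $\xi_k$ reads
\[
Y_{k+1}^2=\frac{\omega_k}{\omega_{k+1}}\Big((1-B_k)\beta_kY_k^2-\frac{B_k}{\omega_k}Y_k^1\Big),\qquad Y_{k+1}^1=Y_k^1+\omega_{k+1}Y_{k+1}^2 .
\]
Both $\beta_k$ and $\omega_k/\omega_{k+1}$ are $1+o(\omega_k)$. By Lemma~\ref{lem:clock},
\[
Y_{k+1}=\left[I+(\theta_{k+1}-\theta_k)\left(\begin{pmatrix}0&1\\-P(\theta_k)&0\end{pmatrix}+o(1)\right)\right]Y_k,
\]
where $o(1)$ is a $2\times2$ matrix. Since $P$ is bounded and Lipschitz, the bracket differs by $o(\theta_{k+1}-\theta_k)$ from the transfer matrix of $\xi''+P\xi=0$ on $[\theta_k,\theta_{k+1}]$. Both matrices have norm at most $1+C(\theta_{k+1}-\theta_k)$.

Consider a period $[i\ell,(i+1)\ell)\subset I_j$. By telescoping, the product of the brackets over the indices with $\theta_k$ in this period differs from the transfer matrix of $P_{\iota_j}$ by $o(1)$ as $i\to\infty$. For large $i$, it is therefore entrywise within $1/10$ of $M_{\iota_j}$.

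Since $(\xi_k)$ is not eventually zero, no $Y_k$ vanishes. Property (b) gives $c>0$ with $|Y_{k_j}|\ge c\,4^{-N_j}$ for all large $j$. The interval $I_j$ contains $9N_j$ periods. For the infinitely many large $j$ with $Y_{k_j}\in\mathcal C_{\iota_j}$, property (a) gives
\[
|Y_{k_{j+1}}|\ge c\,(3/2)^{9N_j}4^{-N_j}\ge c\,9^{N_j}.
\]
We have $N_j\asymp\theta_{k_{j+1}}\asymp k_{j+1}^{1-q}$ and $|Y_k|\le Ck^q\max(\|\xi_k\|,\|\xi_{k-1}\|)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
In view of Lemma~\ref{lem:convex}, it suffices to prove that (ii) and (iii) hold for almost every $\iota$. Note that $\beta_k$ vanishes for at most one index, denoted $k_*$ if it exists. Since $B_k\neq1$, the linear map $(\xi_{k-1},\xi_k)\mapsto(\xi_k,\xi_{k+1})$ is invertible for $k\ne k_*$.

(iii) The run from $x_0=x_1=0$ stays on the axis $w=0$. There, the derivative of $X_k$ in the direction $((0,\xi_0),(0,\xi_1))$ is $(0,\xi_k)$, with $\xi_k$ as in Lemma~\ref{lem:resonance}. Fix a unit vector $e\in\R^2$, and apply the lemma to $(\xi_0,\xi_1)=(e,0)$ and to $(0,e)$. At most one step is singular, and its $2\times2$ matrix is nonzero. Hence at least one of the two sequences is not eventually zero, which proves (iii).

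(ii) We first check that, for every $\iota$, the initial data for which $(w_k)$ is eventually zero form a null set. If $k_*$ does not exist, such data have $w_0=w_1=0$. Otherwise they have $w_{k_*}=0$. By \eqref{eq:gamma}, the matrices $(1-h_k^2)I-s\nabla^2f$ are invertible. So $(x_0,x_1)\mapsto(x_{k_*-1},x_{k_*})$ is a local $C^1$ diffeomorphism, and $\{w_{k_*}=0\}$ is null. For data $x_0=x_1$ with $w_0\ne0$, both $w_1=w_0$ and $w_2=(1-B_1)w_0$ are nonzero. The claim therefore also holds on the diagonal, provided $\beta_k\ne0$ for $k\ge3$.

Apply Lemma~\ref{lem:resonance} with $\xi_k=w_k$. Its conclusion contradicts $w_k=o(k^{-2q/\nu})$. Thus, for each initial datum and almost every $\iota$, either $(w_k)$ is eventually zero or
\begin{equation}\label{eq:offaxis}
\limsup_{k\to\infty}k^{2q/\nu}\|w_k\|>0 .
\end{equation}
The iterates are Borel functions of $(\iota,x_0,x_1)$. By Fubini's theorem, for almost every $\iota$, \eqref{eq:offaxis} holds for almost every initial datum. Fix such an $\iota$.

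Let $(x_k')$ be any run. Let $\mathcal M$ be the Borel set of initial data that satisfy \eqref{eq:offaxis} and $\|x_k-x_k'\|=o(k^{-2q/\nu})$. The rotation $O_t$ of angle $t$ about the axis preserves $f$ and the norm, so it maps runs to runs. Moreover,
\[
\|O_tx_k-x_k\|=2|\sin(t/2)|\,\|w_k\| .
\]
By \eqref{eq:offaxis}, a datum and a nontrivial rotation of it cannot both belong to $\mathcal M$. The sets $O_t(\mathcal M\cap\mathbb B_R)$, $0\le t<2\pi$, are therefore pairwise disjoint. They have equal measure and lie in $\mathbb B_R$, so they are null. Hence $\mathcal M$ is null. The last two paragraphs apply unchanged to Lebesgue measure on the diagonal $x_0=x_1$.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\dim\cH\ge3$ and $\nu>0$. Let $L,s,\delta,p$ be as in \eqref{A}, with $s\varepsilon_k\ne1$ for all $k$. The following are equivalent, where $f$ ranges over all functions satisfying \eqref{A} and $(\cR_\nu)$.
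\begin{enumerate}
\item[\rm(a)] $p\le2\nu/(\nu+2)$.
\item[\rm(b)] There is $c>0$ such that $\Lambda_k(R)=O(\exp(-ck^{1-p/2}))$ for all $f$ and $R$.
\item[\rm(c)] $\sup_k\Lambda_k(R)<\infty$ for all $f$ and $R$.
\item[\rm(d)] There is $\alpha>0$ such that $\|x_k-x_k'\|=O(k^{-(1-p/2)-\alpha})$ for all $f$ and all pairs of runs.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:forget} shows that (a) implies (b), and (b) clearly implies (c) and (d). Suppose now that $p>p_\nu$, that is, $\nu<2p/(2-p)$. Extend the functions of Theorem~\ref{thm:counter} to $\cH$ by composing with the orthogonal projection onto a three-dimensional subspace. Part (iii) of that theorem contradicts (c). Given $\alpha>0$, choose $\nu'\in[\nu,2p/(2-p))$ with $p/\nu'<1-p/2+\alpha$, and apply the theorem with $\nu'$. The resulting function satisfies $(\cR_\nu)$. Since $2q/\nu'<p/\nu'$, part (ii) contradicts (d).
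\end{proof}

This proves Table~\ref{table}. For the first row, every $p>0$ exceeds $p_\nu$ when $\nu$ is small. For the fourth row, use Lemma~\ref{lem:glaeser} and Theorem~\ref{thm:counter} with $\nu=2$.

\section{Examples}\label{sec:examples}

The three test problems of \cite{AHN} are a degenerate quadratic, linear least squares and logistic regression. Each has the form
\[
f(x)=\sum_{i=1}^Ng_i(\langle a_i,x\rangle).
\]
If $\nu\ge1$ and each $(g_i'')^{1/\nu}$ is Lipschitz, then $f$ satisfies $(\cR_\nu)$ by Minkowski's inequality. Quadratic losses have this property for every $\nu$. So does the logistic loss, for which $|g'''|\le g''\le1/4$. Theorem~\ref{thm:forget} therefore applies to these problems for all $0<p<2$, whenever a minimizer exists. They cannot reveal the threshold, even at the value $p=1.95$ favored by the experiments in \cite{AHN}.

If the vectors $a_i$ do not span $\cH$, the next proposition shows that the rate is exact. In particular, the constant in Theorem~\ref{thm:forget} is optimal.

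\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:forget}, suppose that $f$ is invariant under translations along a unit vector $e$, and that $h_k\ne1$ and $\beta_k\ne0$ for all $k$. Then, for every $R>0$,
\[
\log\Lambda_k(R)\sim-\frac{2\rho(\delta)\sqrt s}{2-p}\,k^{1-p/2}
\]
along a set of indices that contains one of any two consecutive large integers.
\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{thm:forget}. The coordinate $d_k=\langle x_k,e\rangle$ obeys the linear recursion $d_{k+1}=(1-h_k^2)\hat d_k$, all of whose steps are invertible. The vector $Z_k=(h_kd_k,d_k-d_{k-1})$ satisfies
\[
Z_{k+1}=\big(I+h_k(J+o(1))\big)Z_k,\qquad J=\begin{pmatrix}0&1\\-1&-\delta\end{pmatrix}.
\]
If $\delta\le2$, the product of the first $k$ matrices has determinant of modulus $\exp(-(\delta+o(1))T_k)$. Its norm is therefore at least $\exp(-(\rho(\delta)+o(1))T_k)$.

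If $\delta>2$, then $J$ has distinct real eigenvalues, the larger being $-\rho(\delta)$. Use an eigenbasis, with this eigenvalue first. For large $k$, the cone $|Z^1|\ge|Z^2|$ is invariant, and on it $|Z_{k+1}^1|\ge(1-(\rho(\delta)+o(1))h_k)|Z_k^1|$. By invertibility, some nonzero solution enters the cone, which gives the same lower bound.

In both cases $\max\{\Lambda_k(R),\Lambda_{k-1}(R)\}\ge\exp(-(\rho(\delta)+o(1))T_k)$.
\end{proof}

\section{Conclusion, perspective}\label{sec:conclusion}

Under $(\cR_\nu)$, Algorithm \ref{triga} is guaranteed to forget its initialization at a stretched exponential rate exactly when $p\le2\nu/(\nu+2)$. Above this threshold every run still converges to $x^*$, but no choice of the damping constant restores stability on the whole class. For a Lipschitz third derivative, the unstable exponents are exactly those for which the guarantee $O(k^{-p})$ improves on the $O(1/k)$ rate of gradient descent.

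Two questions remain open. First, above the threshold we have not determined the exact growth of the sensitivity. The worst-case growth exponent of $\log\Lambda_k(R)$ lies between $1-q_\nu$ and $2/(\nu+2)$, and these bounds meet only as $p\downarrow p_\nu$. Second, Lemma~\ref{lem:glaeser} stops at $\nu=2$. For convex functions whose derivatives of every order $j\geq2$ are bounded, all $p\le1$ are stable, and we do not know the full range.

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{lem:scalar}
Let $c,\alpha>0$, and let $u_k,r_k\ge0$ satisfy $u_{k+1}\le(1-ch_k)u_k+h_kr_k$ for large $k$. If $r_k=O(k^{-\alpha})$, then $u_k=O(k^{-\alpha})$. The same holds with $o$ in place of $O$.
\end{lemma}

\begin{proof}
Since $1/k=o(h_k)$, the sequence $U_k=k^\alpha u_k$ eventually satisfies $U_{k+1}\le(1-ch_k/2)U_k+2h_kk^\alpha r_k$. As $\sum h_k=\infty$, we get $\limsup U_k\le(4/c)\limsup k^\alpha r_k$.
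\end{proof}

\begin{lemma}\label{lem:holder}
Let $d:\R^3\to[0,\infty)$ be Lipschitz. Let $g$ vanish on $\{d=0\}$ and be smooth on $\{d>0\}$. Suppose that $\|D^jg\|\le C_jd^{\nu+2-j}$ on $\{d>0\}$, globally for $j\ge2$ and on bounded sets for $j=0,1$. Put $i=\lceil\nu\rceil+1$ and $\alpha=\nu+2-i\in(0,1]$. Then $g$ is of class $C^i$, and $D^ig$ is $\alpha$-H\"older.
\end{lemma}

\begin{proof}
If $d(x)=0$ and $j<i$, then $d(x')^{\nu+2-j}=o(\|x'-x\|)$. By induction, $g$ is $i$ times differentiable, and these derivatives vanish on $\{d=0\}$. Let $l>0$ be a Lipschitz constant of $d$, and let $x\ne x'$. If $\|x-x'\|\le d(x)/(2l)$, then $d\ge d(x)/2$ on the segment $[x,x']$, and
\[
\|D^ig(x)-D^ig(x')\|\le Cd(x)^{\alpha-1}\|x-x'\|\le C\|x-x'\|^\alpha .
\]
Otherwise $d(x),d(x')\le3l\|x-x'\|$, and the bound $\|D^ig\|\le C_id^\alpha$ gives the same estimate.
\end{proof}

\begin{lemma}\label{lem:flip}
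Give $\{1,2\}^{\mathbb N}$ the uniform product measure $\mathbb P$, and let $\tau_j$ change the $j$th coordinate. If $\mathcal E$ is measurable and $\mathcal E\cap\tau_j\mathcal E=\emptyset$ for infinitely many $j$, then $\mathbb P(\mathcal E)=0$.
\end{lemma}

\begin{proof}
Given $\alpha>0$, choose $\mathcal E'$ depending on finitely many coordinates with $\mathbb P(\mathcal E\triangle\mathcal E')<\alpha$. For a large $j$ as in the hypothesis, $\tau_j\mathcal E'=\mathcal E'$. Hence $2\mathbb P(\mathcal E)=\mathbb P(\mathcal E\triangle\tau_j\mathcal E)<2\alpha$.
\end{proof}

\end{document}
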